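\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}
\title{How Many Measurements Can Be Missing at the Sharp Bound $\delta_{tr}=t/(4-t)$?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $0<t<4/3$, the condition $\delta_{tr}<t/(4-t)$ is sharp for the recovery of rank-$r$ matrices by nuclear norm minimization. The standard counterexample, however, is repaired by one additional measurement. We ask how many additional measurements can be needed when $\delta_{tr}\le t/(4-t)+\eps$, for real $m\times n$ matrices with $2r\le m\le n$, an integer order $tr\ge3$ and $0\le\eps\le1/4$. For $\eps=0$ the answer is governed by sums-of-squares formulas: $m+n-2r$ measurements always suffice, more than $n-2^r$ can be necessary, and for $m=n=2r$ the exact answer is the Hurwitz--Radon number of $2r$. For $\eps>0$ and $n\ge128r/\eps^2$ we construct maps for which every recovery method needs at least $\lfloor t\eps^2rn/64\rfloor$ additional measurements. When $n$ is large enough in terms of $m$, the answer is $n(1+\eps^2r)$ up to factors depending only on $t$. For all shapes it is at most of order $n(1+\eps r\log^3(1/\eps))$.
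\end{abstract}

\section{Introduction}\label{sec.1}

\IEEEPARstart{L}{et} $X\in\R^{m\times n}$ have rank at most $r$, and let $b=\cA X$ be observed through a linear map $\cA:\R^{m\times n}\to\R^q$. Recht, Fazel and Parrilo \cite{RFP} proposed to recover $X$ by solving
\begin{equation}\label{eq.nnm}
\min_X\|X\|_*\quad\text{s.t.}\quad\cA X=b,
\end{equation}
where $\|X\|_*$ is the sum of the singular values. We say that $\cA$ \emph{recovers rank $r$} if every such $X$ is the unique solution of its own problem (\ref{eq.nnm}). The usual sufficient conditions involve the following quantity.

\begin{definition}
The restricted isometry constant $\delta_s$ of $\cA$ is the least $\delta\ge0$ such that
$(1-\delta)\|X\|_F^2\le\|\cA X\|_2^2\le(1+\delta)\|X\|_F^2$ whenever $\rank X\le s$.
\end{definition}

Known conditions include $\delta_{5r}<1/10$ \cite{RFP}, $\delta_{4r}<\sqrt2-1$ \cite{CP}, $\delta_r<1/3$ \cite{CZ13}, and $\delta_{tr}<\sqrt{(t-1)/t}$ for $t\ge4/3$ \cite{CZ14}. For $0<t<4/3$, Cai and Zhang \cite{CZ14} conjectured that the right bound is $t/(4-t)$. Zhang and Li \cite{ZL} proved this for sparse vectors, and Huang, Wang, Zhang and Wang \cite{HWZW} treated matrices. R.~Y.~Zhang \cite{RYZ} recently obtained the same threshold for the matrix LASSO.

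Our starting point is the sharpness theorem of \cite{HWZW}. It states that some map with $\delta_{tr}<t/(4-t)+\eps$ confuses two matrices of rank $r$. The map in its proof is a function of the singular values of $X$, and it vanishes on \emph{every} matrix with exactly $2r$ nonzero singular values, all equal. That map is not linear. Writing $X$ in place of its singular values gives the linear construction of Cai and Zhang \cite{CZ13,CZ14}, so the conclusion is correct. But the null space is then a single line, and one more measurement removes the failure. How badly can a linear map fail at the bound, or slightly above it? We measure the failure as follows.

\begin{definition}
The \emph{deficiency} of $\cA$ is the least $p$ for which there is a linear map $\cB:\R^{m\times n}\to\R^p$ such that $X\mapsto(\cA X,\cB X)$ recovers rank $r$. We write $D_\eps=D_\eps(m,n,r,t)$ for the largest deficiency of a linear map with $\delta_{tr}\le t/(4-t)+\eps$. The number $q$ is unrestricted.
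\end{definition}

The results above give $1\le D_\eps\le O(rn)$ for $2r\le m\le n$, where the upper bound ignores $\cA$ and measures $X$ afresh \cite{CP}. We know of no better bounds in the literature. We improve both for integer orders $tr\ge3$. At the bound itself, each null matrix that obstructs recovery is determined by any one of its pairs of singular vectors. This yields $n-2^r<D_0\le m+n-2r$, and an exact formula when $m=2r$. Above the bound, for $\eps\le1/4$ and sufficiently wide matrices, $D_\eps$ has order $n(1+\eps^2r)$. For nearly square matrices our bounds leave the exponent of $\eps$ between one and two.

Several tools are borrowed. Averaging the restricted isometry inequalities over subsets of singular vectors is the method of \cite{CZ13,CZ14,ZL,HWZW}; we keep track of the slack in it. We also use dimension counting as in \cite{ENP}, Maurey's sampling method and chaining \cite{V}, and the trace argument behind the Welch bound \cite{W}. Random subspaces of matrices with nearly equal singular values are familiar from quantum information \cite{HLW}. Hurwitz--Radon numbers also govern a different equality case, the Welch bound for subspaces of half dimension \cite{FGI}.

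Section \ref{sec.2} contains the lemmas and Section \ref{sec.3} the main results. Section \ref{sec.4} gives the examples, Section \ref{sec.5} completes the proofs, and Section \ref{sec.6} concludes.

\section{Preliminaries}\label{sec.2}

Throughout the paper,
\begin{equation}\label{eq.stand}
2r\le m\le n,\qquad 0<t<4/3,\qquad s=tr\ \text{is an integer},\qquad s\ge3,\qquad 0\le\eps\le1/4 .
\end{equation}
Put $N=2r$ and $\tau=s/N=t/2$. The letters $c,C$ denote positive constants that depend only on $t$ and may change from line to line. We write $\|Z\|$ for the spectral norm, $Z^{(r)}$ for a best rank-$r$ approximation of $Z$, and $Z^{(r)}_c=Z-Z^{(r)}$.

Let $\cA$ satisfy $\delta_s\le\delta:=t/(4-t)+\eps$, and define
\[
\cH=\mathcal I-\frac{\cA^*\cA}{1+\delta},\qquad \cH[X]=\ip{X}{\cH X},\qquad\theta=\frac{2\delta}{1+\delta}.
\]
Then $\tau\le\theta\le\min\{\tau+2\eps,\,6/7\}$, we have $\cH Y=Y$ on $\ker\cA$, and
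\begin{equation}\label{eq.H}
0\le\cH[X]\le\theta\|X\|_F^2\qquad(\rank X\le s).
\end{equation}
If $\rank X+\rank Y\le s$, the form $\cH$ is nonnegative on the span of $X$ and $Y$, so
\begin{equation}\label{eq.CS}
\ip{X}{\cH Y}^2\le\cH[X]\,\cH[Y].
\end{equation}
The obstructions to recovery form the compact symmetric set
\[
\cZ=\{Z\in\ker\cA:\ \|Z_c^{(r)}\|_*\le\|Z^{(r)}\|_*,\ \|Z^{(r)}\|_F^2=r\}.
\]
By the null space characterization \cite[Theorem 4.40]{FR}, the pair $(\cA,\cB)$ recovers rank $r$ if and only if $\cZ\cap\ker\cB=\emptyset$. We may therefore assume that $\cZ$ is nonempty.

The Gaussian width of a set $T$ is $w(T)=\E\sup_{x\in T}\ip{g}{x}$, where $g$ is standard Gaussian. We need Gordon's inequalities.

\begin{lemma}[\cite{G}; see also \cite{FR,V}]\label{le.G}
Let $\Gamma$ be a $p\times d$ matrix with independent $N(0,1)$ entries, and let $T$ be a closed subset of the unit sphere of $\R^d$. Then $\E\max_{x\in T}\|\Gamma x\|_2\le\sqrt p+w(T)$. In particular, $\E\|\Gamma\|\le\sqrt p+\sqrt d$. If $p\ge d$, then $\E\sigma_{\min}(\Gamma)\ge\sqrt p-\sqrt d$. If $p\ge\max\{3,16w(T)^2\}$, then $\ker\Gamma$ misses $T$ with probability at least $1-e^{-p/8}$.
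\end{lemma}

The next lemma contains a form of the sparse representation of Cai and Zhang \cite{CZ14}, and Maurey's sampling.

\begin{lemma}\label{le.samp}
Let $k\ge1$ be an integer.

(a) If $0\le y_j\le\alpha$ and $\sum_jy_j\le k\alpha$, there is a random set $J$ with $|J|\le k$ and $\alpha\Pr(j\in J)=y_j$ for all $j$.

(b) For every matrix $Y$ there is a random nonnegative combination $\hat Y$ of at most $k$ terms of its singular value decomposition (SVD) such that $\E\hat Y=Y$, $\|\hat Y\|_*=\|Y\|_*$, and
\[
\E\|\hat Y\|_F^2\le\|Y\|_F^2+\|Y\|_*^2/k,\qquad\E\|\cA(\hat Y-Y)\|_2^2\le2\|Y\|_*^2/k.
\]
\end{lemma}
\begin{proof}
The vertices of $\{x:0\le x_j\le1,\ \sum x_j\le k\}$ are indicator vectors, which gives (a). For (b), write $Y=\sum\sigma_ju_jv_j^\top$. Average $k$ independent matrices, each equal to $\|Y\|_*u_jv_j^\top$ with probability $\sigma_j/\|Y\|_*$.
\end{proof}

The following lemma is the stable form of the sufficiency of $t/(4-t)$.

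\begin{lemma}\label{le.avg}
Let $X_1,\dots,X_N$ be matrices of rank at most one, pairwise orthogonal in the Frobenius inner product, with $\sum_{a\le r}\|X_a\|_F^2\le r$ and $\sum_{a>r}\|X_a\|_F^2\le r$. Let $P$ and $Q$ be the means of the first $r$ and the last $r$ matrices. Let $P_i$ and $Q_j$ be the means of independent uniform samples of sizes $i$ and $j$, drawn without replacement from these two groups. Put
\[
\Delta=\frac\theta s-\frac12\ip{P}{\cH(P+Q)}.
\]
Then $\Delta\ge0$ and, for $1\le i,j\le r$,
\[
\E\,\cH[P_i-Q_j]\le\frac{Cr\Delta}{\min\{i,j\}},\qquad\cH[P]\le\frac\theta s+C\Delta.
\]
\end{lemma}
\begin{proof}
Let $\lambda_1=\frac1{2r(r-1)}\sum_{a,a'\le r}\cH[X_a-X_{a'}]$, and define $\lambda_2$ in the same way for the second group. Both are nonnegative by (\ref{eq.H}). The variance formula for sampling without replacement gives $\E\,\cH[P_i]=\cH[P]+\lambda_1(1/i-1/r)$, and likewise for $Q_j$. Put
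\[
\mu=\cH[P-Q]-\frac{\lambda_1+\lambda_2}r,\qquad\nu=\ip{P}{\cH(P-Q)}.
\]
Then $\cH[P]-\nu/2=\theta/s-\Delta$, and
\begin{equation}\label{eq.low}
\E\,\cH[P_i-Q_j]=\mu+\frac{\lambda_1}i+\frac{\lambda_2}j,
\end{equation}
which is nonnegative when $i+j\le s$. When $i+j=s$ and $0\le i,j\le r$, we have $\E\,\cH[iP_i+jQ_j]\le\theta s$, an empty sum being zero. Since $iP+jQ=sP-j(P-Q)$, this reads
\begin{equation}\label{eq.up}
s^2\cH[P]-2sj\nu+j^2\mu+\big(s-j-t(s-2j)\big)\lambda_1+j\lambda_2\le\theta s.
\end{equation}

Now let $i$ be random with mean $\bar\imath=3s/4$ and values $i_-=\lfloor\bar\imath\rfloor$ and $i_+=\lceil\bar\imath\rceil\le r$. Let $j=s-i$, and put $v=\E j^2$ and $\gamma=1-3t/4>0$. Averaging (\ref{eq.up}) gives
\begin{equation}\label{eq.main}
v\mu+\Big(\frac s{12}+\frac{2s\gamma}3\Big)\lambda_1+\frac s4\lambda_2\le s^2\Delta.
\end{equation}
As $s\ge3$, we have $(\bar\imath-i_-)/i_-\le1/4$. Also $(i_+-\bar\imath)/i_+\le1-\bar\imath/r=\gamma$. Hence
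\[
\E\frac{j^2}i=\frac s{12}+\frac{s^2(\bar\imath-i_-)(i_+-\bar\imath)}{\bar\imath\,i_-i_+}\le\frac s{12}+\frac{s\gamma}3 .
\]
By (\ref{eq.low}), $j^2\mu+j^2\lambda_1/i+j\lambda_2\ge0$, and this is trivially true for $j=0$. Subtracting its mean from (\ref{eq.main}) gives $\gamma\lambda_1\le3s\Delta$. In particular, $\Delta\ge0$.

Next apply (\ref{eq.low}) with sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. We have $v\le\frac s4\lceil s/4\rceil$ and $\lceil s/4\rceil\le\min\{\lfloor s/2\rfloor,\frac23\lceil s/2\rceil\}$, so
\[
v\mu\ge-\frac s4\lambda_1-\frac s6\lambda_2.
\]
Together with (\ref{eq.main}), this gives $\lambda_2\le12s\Delta+3\lambda_1$. Since $v\ge s^2/16$, we obtain
\[
\lambda_1+\lambda_2\le Cs\Delta,\qquad|\mu|\le C\Delta.
\]
The first assertion now follows from (\ref{eq.low}).

Finally, use (\ref{eq.up}) with $j_0=\max\{0,s-r\}$. It gives $\cH[P]-2(j_0/s)\nu\le\theta/s+C\Delta$, and hence $(1/2-2j_0/s)\nu\le C\Delta$. Here $j_0/s=\max\{0,1-1/t\}<1/4$. Thus $\nu\le C\Delta$, which proves the second assertion.
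\end{proof}

We apply this to $Z\in\cZ$ with SVD $Z=\sum_az_au_av_a^\top$, where $z_1\ge z_2\ge\cdots$. The definition of $\cZ$ implies
\begin{equation}\label{eq.z}
z_j\le1\quad(j>r),\qquad\sum_{j>r}z_j\le\sum_{a\le r}z_a\le r.
\end{equation}
In particular, $\|Z\|_*\le N$ and $r\le\|Z\|_F^2\le N$. Let $X_a=z_au_av_a^\top$ for $a\le r$. Choose $J$ by Lemma \ref{le.samp}(a) for $(z_j)_{j>r}$, with $\alpha=1$ and $k=r$. Let $X_{r+1},\dots,X_N$ be the matrices $u_jv_j^\top$, $j\in J$, padded with zeros. Then $P=Z^{(r)}/r$ and $\bar Q:=\E Q=Z_c^{(r)}/r$. Since $\cH Z=Z$, we have $\E\Delta=\theta/s-1/N\le2\eps/s$. Averaging also over $J$, we conclude that
\begin{equation}\label{eq.key}
\E\,\cH[P_i-Q_j]\le\frac{C\eps}{\min\{i,j\}},\qquad\cH[P]\le\frac{1+C\eps}N .
\end{equation}

\begin{lemma}\label{le.rigid}
Let $\eps=0$ and $Z\in\cZ$. Then $Z$ has rank $N$ and all its nonzero singular values equal $1$. For every unit vector $v$ in its row space,
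\begin{equation}\label{eq.rigid}
\cH(Zvv^\top)=Z/N.
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eq.key}), $\cH[P_1-Q_1]=0$ almost surely. Since $s\ge3$, inequality (\ref{eq.CS}) shows that $\cH(P_1-Q_1)$ is orthogonal to every rank-one matrix, and so it is zero. Averaging over $Q_1$ gives $\cH X_a=\cH\bar Q$ for every $a\le r$. Hence
\[
\cH X_a=\tfrac12\cH(P+\bar Q)=Z/N.
\]
The inner product with $Z$ gives $z_a^2=\|Z\|_F^2/N$ for $a\le r$. Thus $z_1=\dots=z_r=1$ and $\sum_{j>r}z_j^2=r$. By (\ref{eq.z}), exactly $r$ further singular values equal $1$ and the others vanish. Any unit vector $v$ in the row space can now serve as $v_1$ in an SVD, and then $X_1=Zvv^\top$.
\end{proof}

For $\eps>0$, a few singular pairs still determine $Z$ approximately.

\begin{lemma}\label{le.stable}
Let $s\ge4$, $k_0=\lfloor s/4\rfloor$ and $Z\in\cZ$.

(a) We have $\sum_{a\le r}(z_a-1)^2\le C\eps r$ and $\|Z-Z^{(N)}\|_*\le C\eps r$.

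(b) For $1\le i\le k_0$ there is a matrix $S$ with $\rank S\le i$ and $\|S\|_F^2\le3/i$ such that
\[
|\ip{NS-Z}{Y}|\le Cr\sqrt{\eps/i}\,\big(\|Y\|_F+\|Y\|_*/\sqrt r\big)\qquad\text{for all }Y\in\ker\cA.
\]
\end{lemma}
\begin{proof}
(a) Apply (\ref{eq.CS}) to two independent copies of $P_{k_0}-Q_{k_0}$. With (\ref{eq.key}), this gives $|\cH[P-\bar Q]|\le C\eps/r$. On the other hand,
\[
\cH[P-\bar Q]=\cH[2P-Z/r]=4\cH[P]-\frac4r+\frac{\|Z\|_F^2}{r^2}.
\]
The bound on $\cH[P]$ in (\ref{eq.key}) therefore yields $\sum_{j>r}z_j^2\ge r-C\eps r$. By (\ref{eq.z}),
\[
\sum_{a\le r}(z_a-1)^2=2r-2\sum_{a\le r}z_a\le C\eps r,\qquad\sum_{j>r}z_j(1-z_j)\le C\eps r.
\]
Let $\beta=\sum_{j>N}z_j$. By (\ref{eq.z}), $\sum_{r<j\le N}(1-z_j)\ge\beta$. So $\sum_{j>r}z_j(1-z_j)\ge z_N\beta+(1-z_N)\beta=\beta$.

(b) We have $\E\|P_i\|_F^2=1/i$. By (\ref{eq.key}) and Markov's inequality, some value $S$ of $P_i$ satisfies both $\|S\|_F^2\le3/i$ and $\E\,\cH[S-Q_{k_0}]\le C\eps/i$. Given $Y\in\ker\cA$, take an independent $\hat Y$ from Lemma \ref{le.samp}(b) with $k=k_0$. Since $Y=\E\,\cH\hat Y$, inequalities (\ref{eq.H}) and (\ref{eq.CS}) give
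\[
|\ip{S-\bar Q}{Y}|=|\E\ip{S-Q_{k_0}}{\cH\hat Y}|\le C\sqrt{\eps/i}\,\big(\|Y\|_F^2+\|Y\|_*^2/k_0\big)^{1/2}.
\]
Using $P_{k_0}-Q_{k_0}$, we get the same bound for $|\ip{P-\bar Q}{Y}|$. It remains to note that $S-Z/N=(S-\bar Q)-\frac12(P-\bar Q)$.
\end{proof}

The last lemma says that an approximate null matrix concentrated on $N$ rows spreads its energy evenly over them. Let $\Omega=\{1,\dots,N\}$. For a matrix $Y$, let $y_a$ be the norm of row $a$, and let $Y_I$ be $Y$ with the rows outside $I$ set to zero.

\begin{lemma}\label{le.flat}
Let $k=\lceil Nt/(4-t)\rceil$, so that $k\le r$. For all $Y\in\R^{m\times n}$ and all $I\subset\Omega$ with $|I|=k$,
\[
\Big|\frac Nk\|Y_I\|_F^2-\|Y_\Omega\|_F^2\Big|\le C\|Y_\Omega\|_F\,R,\qquad
R=\Big(\eps+\frac1r\Big)\|Y_\Omega\|_F+\frac1{\sqrt r}\sum_{j>N}y_j+\|\cA Y\|_2.
\]
\end{lemma}
\begin{proof}
The left side is at most $C\|Y_\Omega\|_F^2$, so we may assume that $\eps'=\eps+1/r$ is small in terms of $t$. Then $s-k\ge cr$. We also assume $Y\ne0$.

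Let $I_*$ index the $k$ largest of all the rows. Put $x=\|Y_{I_*}\|_F$ and
\[
\beta=\max\Big\{\sum_{a\notin I_*}y_a,\ \frac{(s-k)x}{\sqrt k}\Big\}.
\]
Use Lemma \ref{le.samp}(a) with $\alpha=\beta/(s-k)$. It shows that $Y-Y_{I_*}=\E V$, where $V$ has at most $s-k$ nonzero rows, all outside $I_*$, and $\|V\|_F^2\le\beta^2/(s-k)$. On the matrices supported on $s$ given rows, the form $\cH-\frac\theta2\mathcal I$ has norm at most $\theta/2$. Hence
\[
x^2-x\|\cA Y\|_2\le\ip{Y_{I_*}}{\cH Y}=\E\ip{Y_{I_*}}{\cH(Y_{I_*}+V)}\le\frac\theta2\Big(x^2+x\sqrt{x^2+\xi^2}\Big),
\]
where $\xi=\beta/\sqrt{s-k}$. Put $\kappa=2/\theta-1\ge4/3$ and $\xi_0=x\sqrt{\kappa^2-1}$. If $\xi<\xi_0$, then
\[
\frac2\theta\|\cA Y\|_2\ge\kappa x-\sqrt{x^2+\xi^2}\ge\frac{\xi_0^2-\xi^2}{2\kappa x}\ge c(\xi_0-\xi).
\]
So $\xi_0\le\xi+C\|\cA Y\|_2$ in every case. The identity $\sqrt{(\kappa^2-1)k(s-k)}=N-k$ holds exactly when $\theta=\tau$ and $k=Nt/(4-t)$. Consequently,
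\[
(1-C\eps')(N-k)\frac x{\sqrt k}\le\beta+C\sqrt r\,\|\cA Y\|_2.
\]
If $\beta=(s-k)x/\sqrt k$, this gives $x\le C\|\cA Y\|_2$, because $N-s>N/3$. Otherwise, comparing $I_*$ with the $k$ largest rows in $\Omega$ gives
\[
\beta\le(N-k)\frac{\|Y_\Omega\|_F}{\sqrt N}+\sum_{j>N}y_j.
\]
In both cases $\sqrt{N/k}\,\|Y_I\|_F\le\sqrt{N/k}\,x\le\|Y_\Omega\|_F+CR$.

Write $\Phi_I=\frac Nk\|Y_I\|_F^2-\|Y_\Omega\|_F^2$. Since $\|Y_I\|_F\le\|Y_\Omega\|_F$, factoring the difference of squares gives $\Phi_I\le C\|Y_\Omega\|_FR$. The mean of $\Phi_{I'}$ over the $k$-subsets $I'$ of $\Omega\setminus I$ is $-k\Phi_I/(N-k)$. This gives the bound on $-\Phi_I$.
\end{proof}

\section{Main results}\label{sec.3}

For $N\le n$, let $h(N,n)$ be the largest dimension of a subspace of $\R^{N\times n}$ in which every $Y$ satisfies $YY^\top=\|Y\|_F^2I_N/N$. Equivalently, it is the largest $d$ for which there is an identity
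\[
(x_1^2+\dots+x_d^2)(y_1^2+\dots+y_N^2)=f_1^2+\dots+f_n^2
\]
with real bilinear forms $f_j(x,y)$. The Hurwitz--Radon theorem \cite{S} states that $h(N,N)=\rho(N)$. Here $\rho(N)=8a+2^e$ when $N$ is an odd multiple of $2^{4a+e}$ with $0\le e\le3$.

\begin{theorem}\label{th.1}
Under (\ref{eq.stand}),
\[
2^r\lfloor n/2^r\rfloor\le h(2r,n)\le D_0\le h(2r,m+n-2r)\le m+n-2r .
\]
In particular, $D_0=h(2r,n)$ if $m=2r$, and $D_0=\rho(2r)$ if $m=n=2r$. For each $\cA$ with $\delta_{tr}\le t/(4-t)$, the pair $(\cA,\cB)$ recovers rank $r$ for almost every $\cB$ with $h(2r,m+n-2r)$ rows.
\end{theorem}

\begin{remark}
By Lemma \ref{le.rigid}, every obstruction at the bound has rank $2r$. Thus a map with $\delta_{tr}\le t/(4-t)$ recovers rank $r$ if and only if it is injective on the matrices of rank at most $r$. Moreover, by (\ref{eq.rigid}), two distinct elements of $\cZ$ never share a pair of singular vectors with nonzero singular value. So no linear map at the bound vanishes on all the matrices annihilated by the map in \cite{HWZW}.
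\end{remark}

\begin{theorem}\label{th.2}
Assume (\ref{eq.stand}), $\eps>0$ and $n\ge128r/\eps^2$. Then $D_\eps\ge\lfloor t\eps^2rn/64\rfloor$.
\end{theorem}

\begin{remark}
The lower bounds in Theorems \ref{th.1} and \ref{th.2} apply to every recovery method. With fewer additional measurements, however they are chosen, two distinct matrices of rank at most $r$ give the same data.
\end{remark}

\begin{theorem}\label{th.3}
Assume (\ref{eq.stand}), and put $\eta=\max\{\eps,r^{-1/2}\}$. There is a constant $C$, depending only on $t$, with the following property. Let $\cA$ satisfy $\delta_{tr}\le t/(4-t)+\eps$, and let $\cB$ consist of $p$ independent standard Gaussian measurements. If either
\begin{align}
p&\ge Cn\big(1+\eps r\log^3(1/\eps)\big),\quad\text{or}\label{eq.p1}\\
p&\ge C\big(\eta^2rn+rm\log(1/\eta)\big),\label{eq.p2}
\end{align}
then $(\cA,\cB)$ recovers rank $r$ with probability at least $1-e^{-p/8}$. For $\eps=0$, condition (\ref{eq.p1}) means $p\ge Cn$.
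\end{theorem}

\begin{corollary}\label{co.1}
Assume (\ref{eq.stand}).

(a) Suppose that either $n\ge\max\{2^r,64rm\log r\}$, or $\eps\ge r^{-1/2}$ and $n\ge64m\eps^{-2}\log(1/\eps)$. Then
\[
cn(1+\eps^2r)\le D_\eps\le Cn(1+\eps^2r).
\]

(b) Fix $t$, and let $r\to\infty$ and $n/r\to\infty$, with any $m\in[2r,n]$. Then $D_\eps=o(rn)$ if and only if $\eps\to0$.
\end{corollary}

\begin{remark}
For wide matrices, part (a) says that $O(n)$ additional measurements raise the admissible constant from $t/(4-t)$ by an amount of order $r^{-1/2}$, and no more. Part (b) includes square matrices of small relative rank. It says that $o(rn)$ additional measurements cannot raise the bound by any fixed amount.
\end{remark}

\section{Examples}\label{sec.4}

Both constructions use the same step. Regard $\R^{N\times n}$ as the first $N$ rows of $\R^{m\times n}$.

\begin{lemma}\label{le.ex}
Let $\vartheta<1$, and let $K\subset\R^{N\times n}$ be a subspace on which $\|Y^{(s)}\|_F^2\le\vartheta\|Y\|_F^2$. Let $\Pi$ be the orthogonal projection of $\R^{m\times n}$ onto $K$. Then $\cA=\sqrt{2/(2-\vartheta)}\,(\mathcal I-\Pi)$ has $\delta_s\le\vartheta/(2-\vartheta)$. If $\cB$ has fewer than $\dim K$ rows, then $(\cA,\cB)$ is not injective on the matrices of rank at most $r$.
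\end{lemma}
\begin{proof}
If $\rank X\le s$ and $Y\in K$, then $\ip XY\le\|X\|_F\|Y^{(s)}\|_F$. Hence $\|\Pi X\|_F^2\le\vartheta\|X\|_F^2$, which gives the bound on $\delta_s$. If $\cB$ has fewer than $\dim K$ rows, it vanishes at some nonzero $Y\in K$. As $\rank Y\le2r$, the matrices $Y^{(r)}$ and $-Y^{(r)}_c$ have rank at most $r$. They are distinct and have the same measurements.
\end{proof}

\subsection{Maps at the bound}

Take a subspace $K$ that attains $h(N,n)$. All singular values of each $Y\in K$ are equal, so Lemma \ref{le.ex} applies with $\vartheta=\tau$. Since $\tau/(2-\tau)=t/(4-t)$, we obtain
\begin{equation}\label{eq.D0}
D_0\ge h(N,n).
\end{equation}

Here is an explicit large subspace. Since $\rho(2^r)\ge2r$, there are matrices $J_1,\dots,J_N$ of order $2^r$ with $J_a^\top J_a=I$ and $J_a^\top J_{a'}+J_{a'}^\top J_a=0$ for $a\ne a'$. Direct sums give such matrices of order $d=2^r\lfloor n/2^r\rfloor$. For $x\in\R^d$, let $Y(x)$ have rows $(J_ax)^\top$, padded with zeros to length $n$. Then $Y(x)Y(x)^\top=\|x\|_2^2I_N$. Conversely, an element of any admissible subspace is determined by its first row. Hence
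\begin{equation}\label{eq.h}
2^r\lfloor n/2^r\rfloor\le h(N,n)\le n.
\end{equation}

For instance, let $r=4$, $t=1$, $m=8$ and let $8$ divide $n$. Octonion multiplication supplies $J_1,\dots,J_8$ of order $8$. The resulting map has $\delta_4=1/3$ and is short of $n$ measurements, which is the maximum allowed by Theorem \ref{th.1}. In contrast, $D_0=2$ when $m=n=2r$ and $r$ is odd.

\subsection{Maps above the bound}\label{sec.4b}

Let $\eps>0$, $n\ge128r/\eps^2$ and $d=\lfloor\eps^2sn/64\rfloor$. Let $\Gamma:\R^d\to\R^{N\times n}$ have independent $N(0,1)$ entries. The set $T$ of matrices in $\R^{N\times n}$ with rank at most $s$ and unit Frobenius norm has $w(T)\le\sqrt s(\sqrt n+\sqrt N)$. By Lemma \ref{le.G},
\begin{align*}
\E\max_{\|x\|_2=1}\|(\Gamma x)^{(s)}\|_F=\E\max_{X\in T}\|\Gamma^*X\|_2&\le\sqrt d+w(T)\le\sqrt{sn}\,(1+\eps/4),\\
\E\min_{\|x\|_2=1}\|\Gamma x\|_F&\ge\sqrt{Nn}-\sqrt d\ge\sqrt{Nn}\,(1-\eps/8).
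\end{align*}
For $\eps\le1/4$ we have $(1+\eps/4)^2\le(1+\eps)(1-\eps/8)^2$. Put $\vartheta=\tau(1+\eps)\le5/6$. The maximum above, minus $\sqrt\vartheta$ times the minimum, then has nonpositive mean. So it is nonpositive for some injective $\Gamma$. The range $K$ of this $\Gamma$ has dimension $d$ and satisfies the hypothesis of Lemma \ref{le.ex}. Moreover,
\begin{equation}\label{eq.excess}
\frac\vartheta{2-\vartheta}-\frac t{4-t}=\frac{2\tau\eps}{(2-\vartheta)(2-\tau)}<\eps.
\end{equation}

\section{Proofs of main results}\label{sec.5}

\begin{proof}[Proof of Theorem \ref{th.1}]
By (\ref{eq.D0}) and (\ref{eq.h}), only the assertion about almost every $\cB$ remains. Let $\eps=0$. By Lemma \ref{le.rigid},
\[
\cZ=\{Z\in\ker\cA:\ ZZ^\top Z=Z,\ \|Z\|_F^2=N\}.
\]
This real algebraic set is a finite union of smooth submanifolds \cite{BCR}. Let $\mathcal M$ be one of them, and let $Z\in\mathcal M$. After orthogonal changes of bases, $Z$ has upper left block $I_N$ and is zero elsewhere. We split other matrices into blocks accordingly.

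Let $Y$ be tangent to $\mathcal M$ at $Z$, and take a curve $Z+F$ in $\mathcal M$ with $F=xY+O(x^2)$. Since $F\in\ker\cA$, equation (\ref{eq.rigid}) gives
\[
v^\top F_{11}v=\ip ZF/N\qquad\text{for every unit }v\in\R^N.
\]
Also $2\ip ZF=-\|F\|_F^2$, because the Frobenius norm is constant on $\cZ$. Therefore
\begin{equation}\label{eq.sym}
F_{11}+F_{11}^\top=-\frac{\|F\|_F^2}NI_N .
\end{equation}
The upper left block of $(Z+F)(Z+F)^\top(Z+F)=Z+F$ gives
\[
(F_{11}+F_{11}^\top)(I_N+F_{11})+F_{11}F_{11}^\top+F_{12}F_{12}^\top+F_{21}^\top F_{21}=O(x^3).
\]
Insert (\ref{eq.sym}), divide by $x^2$ and let $x\to0$. We find that
\[
\tilde Y=[\,Y_{11}\ \ Y_{12}\ \ Y_{21}^\top\,]\in\R^{N\times(m+n-N)}
\]
satisfies $\tilde Y\tilde Y^\top=\|Y\|_F^2I_N/N$. Equation (\ref{eq.sym}) also shows that $Y_{11}$ is skew-symmetric. Hence, with $\tilde Z=[\,I_N\ \ 0\ \ 0\,]$,
\[
(\alpha\tilde Z+\tilde Y)(\alpha\tilde Z+\tilde Y)^\top=\big(\alpha^2+\|Y\|_F^2/N\big)I_N\qquad(\alpha\in\R).
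\]
The linear map $(\alpha,Y)\mapsto\alpha\tilde Z+\tilde Y$ is thus injective, and its range is admissible in the definition of $h$. It follows that
\[
\dim\mathcal M<p:=h(N,m+n-N).
\]

The pairs $(Z,\cB)$ with $Z\in\mathcal M$, $\cB\in\R^{p\times mn}$ and $\cB Z=0$ form a manifold of dimension $\dim\mathcal M+p(mn-1)<pmn$. Its projection to the space of maps $\cB$ has measure zero. So $\cZ\cap\ker\cB=\emptyset$ for almost every $\cB$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.2}]
Apply Lemma \ref{le.ex} to the subspace of Section \ref{sec.4b}, and use (\ref{eq.excess}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.3}]
The radial projection of $\cZ$ to the unit sphere has width at most $w(\cZ)/\sqrt r$. By Lemma \ref{le.G}, it suffices to bound $w(\cZ)^2/r$ by the right side of (\ref{eq.p1}), and by that of (\ref{eq.p2}).

A set contained in the nuclear norm ball of radius $\beta$ has width at most $2\beta\sqrt n$. In particular, $w(\cZ)^2/r\le16rn$. This settles the case $s=3$, where $r=3/t$, and the case $\eps r>k_0=\lfloor s/4\rfloor\ge1$, where $\eps\ge c$. Assume from now on that $s\ge4$ and $\eps r\le k_0$.

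\smallskip
\emph{The bound (\ref{eq.p1}).} The set $\cZ$ depends only on $\cA$ and $r$, so the case $\eps=0$ follows by letting $\eps\downarrow0$. Let $\eps>0$, and let $L$ be the largest integer with $4^L\eps r\le k_0$. Fix $0\le l\le L$, and put $i=\lceil4^l\eps r\rceil\le k_0$. To each $Z\in\cZ$ attach a matrix $S$ by Lemma \ref{le.stable}(b).

Let $Z,Z'\in\cZ$ and $Y=Z-Z'$. By Lemma \ref{le.stable}(a), $Y$ is within $C\eps r$ in nuclear norm of a matrix of rank at most $2N$. Its singular values after the first $2N$ therefore sum to at most $C\eps r$, and
\begin{equation}\label{eq.nuc}
\|Y\|_*\le2\sqrt r\,\|Y\|_F+C\eps r.
\end{equation}
The same lemma gives $\|Z^{(2i)}\|_F\le\sqrt{2i}+C\sqrt{\eps r}\le C\sqrt i$, and likewise for $Z'$.

Suppose that the attached matrices satisfy $\|S-S'\|_F\le4^{-l}/\sqrt i$. As $\rank(S-S')\le2i$, we get $|\ip{S-S'}Y|\le C4^{-l}$. By Lemma \ref{le.stable}(b) and (\ref{eq.nuc}),
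\begin{align*}
\|Y\|_F^2&=\ip{Z-NS}Y-\ip{Z'-NS'}Y+N\ip{S-S'}Y\\
&\le C2^{-l}\sqrt r\,\big(\|Y\|_F+\eps\sqrt r\big)+C4^{-l}r.
\end{align*}
Since $\eps\le2^{-l}$, it follows that $\|Y\|_F\le C2^{-l}\sqrt r$.

The matrices of rank at most $i$ and unit Frobenius norm have an $\alpha$-net of size at most $(9/\alpha)^{(m+n+1)i}$ \cite[Lemma 3.1]{CP}. Covering the possible matrices $S$, we thus partition $\cZ$ into at most
\[
\exp\big(Cn(1+4^l\eps r)(l+1)\big)
\]
sets of diameter at most $C2^{-l}\sqrt r$. Choose a point in each set, and let $\pi_l(Z)$ be the point chosen in the set containing $Z$. Put $\pi_{-1}(Z)=0$.

By (\ref{eq.nuc}), $\|Z-\pi_L(Z)\|_*\le C\sqrt\eps\,r$. The expected maximum of $M$ centered Gaussian variables of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\log M}$. Applying this to the increments $\pi_l(Z)-\pi_{l-1}(Z)$ gives
\begin{align*}
w(\cZ)&\le C\sqrt\eps\,r\sqrt n+C\sum_{l=0}^L2^{-l}\sqrt{rn(1+4^l\eps r)(l+1)}\\
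&\le C\sqrt{rn}\,\big(1+\sqrt{\eps r}\,(L+1)^{3/2}\big).
\end{align*}
As $L+1\le C\log(1/\eps)$, this proves the first bound.

\smallskip
\emph{The bound (\ref{eq.p2}).} We cover $\cZ$, up to a small error, by ellipsoids, and then bound the width of each ellipsoid.

Let $Z\in\cZ$. The tail $T=Z-Z^{(N)}$ has $\|T\|_*\le C\eps r$ and $\|T\|_F^2\le r$. By Lemma \ref{le.samp}(b) with $k=r$ and Markov's inequality, there is a realization $\hat T$ with
\[
\|\hat T\|_*\le C\eps r,\qquad\|\hat T\|_F\le C\sqrt r,\qquad\|\cA(Z^{(N)}+\hat T)\|_2\le C\eps\sqrt r.
\]
Write $Z^{(N)}+\hat T=UY$. Here $U$ consists of $m'=\min\{3r,m\}$ left singular vectors of $Z$, beginning with the leading $N$, and $Y\in\R^{m'\times n}$. Then $\|Y\|_F\le C\sqrt r$ and $\sum_{j>N}y_j\le C\eps r$.

By the volume argument, the $m\times m'$ matrices with orthonormal columns contain an $\eta$-net in spectral norm of size at most $(3/\eta)^{mm'}$. Choose $U_0$ in this net with $\|U-U_0\|\le\eta$. The matrix $(U-U_0)Y$ has rank at most $3r$ and Frobenius norm at most $C\eta\sqrt r$. It is a sum of $\lceil3/t\rceil$ orthogonal matrices of rank at most $s$. Therefore
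\begin{equation}\label{eq.approx}
\|\cA(U_0Y)\|_2\le C\eta\sqrt r,\qquad\|Z-U_0Y_\Omega\|_*\le C\eta r.
\end{equation}

For $N<j\le m'$ put $\omega_j=\lfloor y_j/\eta\rfloor+1$. These positive integers sum to at most $Cr$, so there are at most $e^{Cr}$ possible vectors $\omega$. To each pair $(U_0,\omega)$ associate the positive definite quadratic form
\[
\Lambda[Y]=\|Y_\Omega\|_F^2+\frac1{\eta^2}\Big(\sum_{j>N}\frac{y_j^2}{\omega_j}+\|\cA(U_0Y)\|_2^2\Big)
\]
on $\R^{m'\times n}$. The matrix $Y$ obtained from $Z$ has $y_j^2/\omega_j\le\eta y_j$, and so $\Lambda[Y]\le Cr$. By (\ref{eq.approx}), every $Z\in\cZ$ is within $C\eta r$ in nuclear norm of one of the sets
\[
\mathcal E=\{U_0Y_\Omega:\ \Lambda[Y]\le Cr\}.
\]
There are at most $\exp(Crm\log(1/\eta))$ of these sets.

Fix $(U_0,\omega)$. In a $\Lambda$-orthonormal basis, let $B_a$ be the matrix of the quadratic form $Y\mapsto y_a^2$, for $a\in\Omega$. Each $B_a$ is positive semidefinite of rank at most $n$, and $B=\sum_{a\in\Omega}B_a$ has norm at most $1$. With $k$ and $I$ as in Lemma \ref{le.flat}, put
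\[
\Psi_I=\frac Nk\sum_{a\in I}B_a-B.
\]
The map $Y\mapsto\cA(U_0Y)$ satisfies the same restricted isometry bound as $\cA$, so Lemma \ref{le.flat} applies to it. The Cauchy--Schwarz inequality and $\sum\omega_j\le Cr$ give $R\le C\eta\sqrt{\Lambda[Y]}$ for every $Y$. Thus, for all vectors $x$ and all $\alpha>0$,
\[
|x^\top\Psi_Ix|\le C\eta\sqrt{x^\top Bx}\,\|x\|_2\le C\eta\big(x^\top Bx/\alpha+\alpha\|x\|_2^2\big).
\]
Let $\lambda_j(\cdot)$ denote the $j$-th largest eigenvalue. The min-max principle gives $\lambda_j(\pm\Psi_I)\le C\eta(\lambda_j(B)/\alpha+\alpha)$. Optimizing $\alpha$ separately for each $j$ gives $\lambda_j(\pm\Psi_I)\le C\eta\sqrt{\lambda_j(B)}$. Hence
\[
\|\Psi_I\|_F^2\le C\eta^2\tr B.
\]
On the other hand, let $I$ be uniformly random. Since $k\le N/2$, the sampling variance formula gives
\[
\E\|\Psi_I\|_F^2=\frac{N^2}{N-1}\Big(\frac1k-\frac1N\Big)\Big(\sum_a\|B_a\|_F^2-\frac{\|B\|_F^2}N\Big)\ge\frac{(\tr B)^2}{Nn}-\frac{\tr B}N.
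\]
In the last step we used $\|B_a\|_F^2\ge(\tr B_a)^2/n$ and $\|B\|_F^2\le\tr B$. Comparing the two bounds, we obtain
\[
\tr B\le n+C\eta^2Nn\le C\eta^2rn.
\]

The set $\mathcal E$ is the image of a ball of radius $C\sqrt r$ under a linear map with Gram matrix $B$. So $w(\mathcal E)\le C\sqrt{r\tr B}\le C\eta r\sqrt n$, and $\mathcal E$ lies in the Frobenius ball of radius $C\sqrt r$. By Gaussian concentration, a union of $M$ sets in a ball of radius $\beta$ about the origin has width at most their largest width plus $\beta\sqrt{2\log M}$. Adding the width of the error in (\ref{eq.approx}), we conclude that
\[
w(\cZ)\le C\eta r\sqrt n+C\sqrt r\,\sqrt{rm\log(1/\eta)}.
\]
This proves the second bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co.1}]
(a) Either hypothesis gives $rm\log(1/\eta)\le\eta^2rn$, so the upper bound follows from (\ref{eq.p2}). If $\eps\ge r^{-1/2}$, either hypothesis also gives $n\ge128r/\eps^2$, and Theorem \ref{th.2} supplies the lower bound. If $\eps<r^{-1/2}$, then $n\ge2^r$, and $D_\eps\ge D_0\ge n/2$ by Theorem \ref{th.1}.

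(b) If $\eps\to0$, use (\ref{eq.p1}). If $\eps$ stays bounded away from zero along a subsequence, then Theorem \ref{th.2} eventually applies along it.
\end{proof}

\section{Conclusion}\label{sec.6}

We have measured the sharpness of the condition $\delta_{tr}<t/(4-t)$ by the number of measurements needed to repair a map that violates it, under the assumptions (\ref{eq.stand}). At the bound, this number is at most $m+n-2r$, and Hurwitz--Radon families show that it can exceed $n-2^r$. For sufficiently wide matrices, an excess $\eps$ costs $n(1+\eps^2r)$ measurements up to constants depending on $t$. In that range, Gaussian measurements with nuclear norm minimization match, up to these constants, a lower bound that holds for all additional measurements and all recovery methods.

Two points remain open for square matrices. The limit of $D_0/n$ for fixed $r$, if it exists, is only known to lie in $[1,2]$. We also do not know whether the term $\eps r\log^3(1/\eps)$ in (\ref{eq.p1}) can be replaced by $\eps^2r$.

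\end{document}
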